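# Plain versus Squared Distances: An Algebraic Threshold for Consistent Localization of Bounded-Degree Networks under Box Constraints and Unknown Zero-Mean Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stress minimization fits plain distances and S-stress fits squared ones. Both rely on zero-mean errors cancelling in a large network. We determine when any estimator can make them cancel. A network fills a cube of side $L$ in $\Re^r$, $r\ge2$. Only pairs within unit range in a given nominal layout are measured, and their distances lie in boxes around the nominal ones. Each such pair is measured $\nu$ times. The measurements are independent, with mean $\varphi(\text{squared distance})$, bounded variance and otherwise unknown laws. The function $\varphi$ is known, nonconstant and real-analyt. Let $g\le\infty$ be its degree as an algebraic function. If $\nu<g$, the minimax error is of order $L$ on every large network of bounded degree, for every fixed positive noise level and box width. If $\nu\ge g$, it is $o(L)$ at every noise level, provided that the network is dense enough and the boxes are narrow enough. These two requirements do not depend on $L$, so the degree can stay bounded. In this sense one measurement per pair suffices for squared distances and for inverse sixth powers, plain distances need exactly two, and no fixed number suffices for logarithms. The results are information-theoretic: the lower-bound constant is not explicit and the consistent estimator is not practical.**

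***Index Terms*—Raw stress, box constraints, sensor network localization, molecular conformation, identifiability, minimax error.**

## I. Introduction

The raw stress criterion, which goes back to Kruskal [1], places points $\mathbf x_1,\dots,\mathbf x_n\in\Re^r$ by solving

$$\min\ \sum_{ij\in E}\big(\|\mathbf x_i-\mathbf x_j\|-\delta_{ij}\big)^2, \qquad (1)$$

where $E$ is the set of measured pairs. Zhou, Xiu and Qi [2] developed a fast method for (1) under box constraints on the distances, and applied it to sensor networks and proteins with thousands of points. In both applications only nearby pairs can be measured. The number of measurements per point is set by the radio range or by the physics of nuclear magnetic resonance (NMR), and it need not grow with the object.

A small relative error in every local distance can displace points by a fixed fraction of the diameter. If the errors are independent and have mean zero, one expects them to cancel, so that the shape of a very large network is recovered with vanishing relative error. This is the usual reason for using least squares when the noise law is unknown.

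In [2], the difference between the plain distances of (1) and the squared distances of S-stress is a computational one. We show that it also decides whether the expected cancellation is possible, and we settle the question for every analytic measurement scale.

### A. Literature Review

**(a) Error bounds for localization.** Javanmard and Montanari [3] studied range-limited networks with bounded adversarial noise. There a dilation cannot be distinguished from noise, so an error proportional to the diameter is unavoidable. They proposed independent zero-mean noise on the squared distances as a direction for further work. Arias-Castro and Vishwanath [4] proved stability of stress minimizers, with constants that depend on the network. Cramér–Rao bounds [5] presuppose a known noise law.

Cancellation is known for other kinds of local data. For measurements of the vectors $\mathbf x_i-\mathbf x_j$, the variance grows logarithmically in the plane and stays bounded in space [6]. For relative group elements on grids of dimension at least three, Abbe et al. [7] obtain long-range recovery at small noise by multiplying measurements along paths. We borrow such path products in Sect. IV-C.

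**(b) Estimation with many nuisance parameters.** Each position is an incidental parameter in the sense of Neyman and Scott [8]. Halmos [9] showed that distribution-free unbiased estimation is essentially limited to polynomial functionals, with one independent observation per factor. The closest ideas that we know come from panel data. Chamberlain [10] used linear independence of outcome probabilities to prove non-identification, and Bonhomme [11] used linear dependence to eliminate individual effects. In those models each nuisance parameter belongs to its own independent block. In a network the nuisance parameters are coupled, and the target is a global function of all of them.

### B. Our Approach and Main Contributions

Fix $r\ge2$. A *network* is a known list $P=(\mathbf p_1,\dots,\mathbf p_n)$ of nominal positions in $\Omega:=[0,L]^r$, with measured pairs

$$E:=\{ij \mid i\ne j,\ \|\mathbf p_i-\mathbf p_j\|\le1\}.$$

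It is *$h$-dense* if every point of $\Omega$ is within distance $h$ of some $\mathbf p_i$. The unknown configuration $X=(\mathbf x_i)$ belongs to

$$\mathcal B_\epsilon:=\Big\{X \ \Big|\ \mathbf x_i\ne\mathbf x_j,\ \ \big|\,\|\mathbf x_i-\mathbf x_j\|-\|\mathbf p_i-\mathbf p_j\|\,\big|\le\epsilon\ \ \forall\, ij\in E\Big\}. \qquad (2)$$

The boxes alone leave an uncertainty of order $\epsilon L$.

Put $D_{ij}:=\|\mathbf x_i-\mathbf x_j\|^2$. Let $\varphi:(0,\infty)\to\Re$ be known, nonconstant and real-analytic. We observe independent random variables

$$y_e^{(1)},\dots,y_e^{(\nu)}\ \ (e\in E),\qquad \mathbb E\,y_e^{(l)}=\varphi(D_e),\qquad \operatorname{Var}y_e^{(l)}\le\sigma^2. \qquad (3)$$

Their laws are otherwise arbitrary and may differ from pair to pair. The loss and the minimax error are

$$\mathtt{RMSD}(\widehat X,X):=\min_{Q\in O(r),\,\mathbf b}\Big(\frac1n\sum_i\|\widehat{\mathbf x}_i-Q\mathbf x_i-\mathbf b\|^2\Big)^{1/2},\qquad \mathcal R(P):=\inf_{\widehat X}\,\sup\ \mathbb E\,\mathtt{RMSD}(\widehat X,X).$$

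The supremum is over all $X\in\mathcal B_\epsilon$ and all laws satisfying (3).

The *degree* $g$ of $\varphi$ is the least integer for which $1,\varphi,\dots,\varphi^g$ are linearly dependent over the polynomials in one variable. If there is no such integer, $g:=\infty$. Thus $g=1$ means that $\varphi$ is rational.

**Theorem 1.1:**

(a) Suppose $\nu<g$. For all $\epsilon\in(0,1]$, $\sigma>0$ and $\Delta\in\mathbb N$ there is $c=c(r,\varphi,\nu,\epsilon,\sigma,\Delta)>0$ such that

$$\mathcal R(P)\ge cL-\epsilon$$

for every $L\ge8$ and every 1-dense network of maximum degree at most $\Delta$.

(b) Suppose $\nu\ge g$. There are $h_0,\epsilon_0>0$, depending only on $r$ and $\varphi$, such that for every $\epsilon\le\epsilon_0$ and every $\sigma$,

$$\mathcal R(P)/L\to0\quad\text{as } L\to\infty,$$

uniformly over $h_0$-dense networks.

A sufficiently fine grid is $h_0$-dense and has bounded degree, so the two parts apply to the same networks. In terms of the plain distance $d$, the theorem gives the following thresholds.

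| Mean of one measurement | Typical source | Measurements needed per pair |
|---|---|---|
| $d$ | time of arrival, raw stress | 2 |
| $d^2$ | S-stress | 1 |
| $d^{-2}$, $d^{-4}$, $d^{-6}$ | received power, NMR intensities | 1 |
| $d^{2a/b}$, with $a/b\neq0$ in lowest terms, $b\ge1$ | general path loss | $b$ |
| $\log d$ | received power in decibels | no finite number |

The main contributions are as follows.

(i) For $\nu<g$ and bounded degree, every deformation with a small enough Lipschitz constant can be hidden by small random displacements of the points. The law of the data is then *exactly* unchanged (Theorem 3.2). With anchors, the worst-case error of a point grows linearly with its distance from the anchors (Corollary 3.3).

(ii) In particular, with one unbiased plain distance per pair, no estimator is uniformly consistent on bounded-degree networks. This covers the global minimizer of (1), with or without boxes, and every bias correction of it that does not use more information on the noise.

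(iii) For $\nu\ge g$, a dimension count produces exactly unbiased statistics for local geometry, up to a common unknown factor (Lemma 4.2). Treating that factor as a percolation probability yields a consistent estimator on dense networks with narrow boxes. The case $\varphi(t)=t$ is the noise model proposed in [3].

### C. Organization of the paper

Sect. II proves a linear independence lemma used in both directions. Sect. III proves Theorem 1.1(a), and Sect. IV proves Theorem 1.1(b). Sect. V concludes.

## II. Products of Measurements

Products of distinct measurements give unbiased estimates of the monomials in the $\varphi(D_e)$ with exponents at most $\nu$. This section shows that, when $\nu<g$, geometry imposes no linear relation on these monomials.

For $\mathbf a=(\mathbf a_1,\dots,\mathbf a_k)\in(\Re^r)^k$ and $s\in\{0,\dots,\nu\}^k$, define

$$\Phi_s(\mathbf x;\mathbf a):=\prod_{j=1}^k\varphi\big(\|\mathbf x-\mathbf a_j\|^2\big)^{s_j}.$$

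**Lemma 2.1:** Let $0\le\nu<g$ and $k,J\ge0$. For almost every $\mathbf a\in(\Re^r\setminus\{0\})^k$, the functions

$$\mathbf x^\alpha\,\Phi_s(\mathbf x;\mathbf a),\qquad |\alpha|\le J,\quad s\in\{0,\dots,\nu\}^k, \qquad (4)$$

are linearly independent on every neighbourhood of $\mathbf x=0$.

*Proof:* We first find one $\mathbf a$, with all $\|\mathbf a_j\|<1/4$, for which (4) is independent on $\mathcal U:=\{1/2<\|\mathbf x\|<2\}$. We use induction on $k$, the case $k=0$ being clear.

Suppose $\mathbf a$ works for $k$. Let $b_1(\tau,\cdot),\dots,b_I(\tau,\cdot)$ be the functions (4) for $\tau\mathbf a$. They are analytic for $|\tau|<2$. Choose $I$ points of $\mathcal U$ at which their matrix of values is invertible for $\tau=1$. The determinant of this matrix vanishes to finite order at $\tau=0$.

If $\sum_lc_lb_l(0,\cdot)=0$ with, say, $c_1\ne0$, replace $b_1$ by $\tau^{-1}\sum_lc_lb_l$. The new list is analytic and has the same span for $\tau\ne0$. Its determinant vanishes to an order smaller by one. After finitely many replacements, the $b_l(0,\cdot)$ are therefore independent. Each is a linear combination of $\tau$-derivatives at $0$ of the original functions. Hence it is a polynomial in $\mathbf x$ and in $\varphi(\|\mathbf x\|^2),\varphi'(\|\mathbf x\|^2),\dots$.

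Fix $\mathbf v$ with $0<\|\mathbf v\|<1/4$. We claim that the functions $b_l(0,\mathbf x)\varphi(\|\mathbf x-\mathbf v\|^2)^j$, $0\le j\le\nu$, are independent. Otherwise

$$\sum_{j=0}^\nu A_j(\mathbf x)\,\varphi(\|\mathbf x-\mathbf v\|^2)^j=0\quad\text{on }\mathcal U, \qquad (5)$$

where the $A_j$ lie in the span of the $b_l(0,\cdot)$ and are not all zero.

Pick a point, not parallel to $\mathbf v$, at which some $A_j$ is nonzero. Take the circle through this point, centred at $0$, in the plane spanned by the point and $\mathbf v$. Let $\rho$ be its radius and $\theta$ the angle from $\mathbf v$. On this circle,

$$A_j=G_j(\cos\theta)+\sin\theta\,H_j(\cos\theta),\qquad t:=\|\mathbf x-\mathbf v\|^2=\rho^2+\|\mathbf v\|^2-2\rho\|\mathbf v\|\cos\theta,$$

with polynomials $G_j,H_j$ that are not all zero. The even and odd parts of (5) in $\theta$ give

$$\sum_jG_j(\cos\theta)\varphi(t)^j=0,\qquad \sum_jH_j(\cos\theta)\varphi(t)^j=0 .$$

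Since $\cos\theta$ is a nonconstant affine function of $t$, one of these is a nontrivial polynomial relation among $1,\varphi,\dots,\varphi^\nu$ on an interval. By analyticity it holds on $(0,\infty)$, contradicting $\nu<g$.

This proves the claim. Independence persists for small $\tau>0$, so $(\tau\mathbf a,\mathbf v)$ works for $k+1$.

Finally, $\mathcal U$ is connected, so the Taylor series of the functions (4) at a point of $\mathcal U$ are independent. Translate that point to $0$, which preserves the span of the $\mathbf x^\alpha$. Some maximal minor of the Taylor coefficients is then nonzero. This minor is an analytic function of $\mathbf a$ on the connected set $(\Re^r\setminus\{0\})^k$, so it is nonzero almost everywhere. ■

Let $\mathcal C_m$ be the connected space of $m$-tuples of distinct points in $\Re^r$. Write $\mathbb C(X)$ for the field of rational functions of their coordinates.

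**Corollary 2.2:** Suppose $g<\infty$. On $\mathcal C_m$, the products $\prod_e\varphi(D_e)^{s_e}$ over all pairs $e$, with $0\le s_e<g$, are linearly independent over $\mathbb C(X)$.

*Proof:* It suffices to consider a relation with real polynomial coefficients. Regard it as a function of $\mathbf x_m$. It is a combination of the functions (4), with $\nu=g-1$ and $\mathbf a=(\mathbf x_1,\dots,\mathbf x_{m-1})$. By Lemma 2.1 each coefficient vanishes for almost every $\mathbf a$, hence on $\mathcal C_{m-1}$. Each coefficient is thus a relation of the same kind on $m-1$ points, and induction completes the proof. ■

## III. Too Few Measurements: Deformations That Cannot Be Seen

Throughout this section $\nu<g$. The noise will be a random rounding to the two ends of a fixed interval.

### A. One point and its neighbours

Call $\mathbf a\in(\Re^r\setminus\{0\})^k$ *regular* if the conclusion of Lemma 2.1 holds for it with $J=0$. Fix a regular $\mathbf a$. Consider a point $\mathbf u$ near $0$, with neighbours $\mathbf a'_j$ near $\mathbf a_j$. Let the $\nu$ measurements of the $j$th pair be independent and equal to

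$$\varphi(\|\mathbf a_j\|^2)\pm\frac\sigma2\quad\text{with probability}\quad \frac12\pm\frac{\varphi(\|\mathbf u-\mathbf a_j'\|^2)-\varphi(\|\mathbf a_j\|^2)}{\sigma}, \qquad (6)$$

independently over $j$. Each measurement has mean $\varphi(\|\mathbf u-\mathbf a_j'\|^2)$ and differs from it by at most $\sigma$. Let $\Pi(\mathbf u,\mathbf a')$ be the joint law of all $k\nu$ measurements.

**Lemma 3.1:** For every $\rho>0$ there are $\delta\in(0,\rho)$ and a law $\Pi_*$ with the following property. Whenever $\max_j\|\mathbf a'_j-\mathbf a_j\|\le\delta$, there is a finitely supported probability measure $\mu_{\mathbf a'}$ on $\{\|\mathbf u\|\le\rho\}$ such that (6) is well defined on its support and

$$\int\Pi(\mathbf u,\mathbf a')\,d\mu_{\mathbf a'}(\mathbf u)=\Pi_* .$$

*Proof:* Decrease $\rho$ so that, whenever $\|\mathbf u\|\le\rho$ and $\|\mathbf a_j'-\mathbf a_j\|\le\rho$, we have $\mathbf u\ne\mathbf a_j'$ and the probabilities in (6) lie in $(0,1)$.

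The probability of any outcome is a polynomial of degree at most $\nu$ in each $\varphi(\|\mathbf u-\mathbf a_j'\|^2)$. So $\Pi(\mathbf u,\mathbf a')$ is a fixed linear function of the vector $(\Phi_s(\mathbf u;\mathbf a'))_s\in\Re^I$, where $I:=(\nu+1)^k$.

By regularity, there are points $\mathbf u_1,\dots,\mathbf u_I$ in the ball for which the matrix $A(\mathbf a'):=[\Phi_s(\mathbf u_l;\mathbf a')]_{s,l}$ is invertible at $\mathbf a'=\mathbf a$. Put

$$\mathbf w(\mathbf a'):=A(\mathbf a')^{-1}A(\mathbf a)\,\mathbf 1/I .$$

This vector is continuous near $\mathbf a$ and equals $\mathbf 1/I$ there. Its entries are therefore positive when $\delta$ is small. They sum to one because $\Phi_0\equiv1$. Give $\mathbf u_l$ the mass $w_l(\mathbf a')$. The vector $A(\mathbf a')\mathbf w(\mathbf a')$ does not depend on $\mathbf a'$, and hence neither does the mixture. ■

### B. The whole network

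We apply Lemma 3.1 to the points in turn. Points treated later move on a larger scale, so that they conceal the movements of the earlier ones.

**Theorem 3.2:** Let $\nu<g$, $\epsilon\in(0,1]$, $\sigma>0$ and $\chi:=\Delta^2+1$. There is $\eta>0$, depending only on $(r,\varphi,\nu,\epsilon,\sigma,\Delta)$, such that the following holds for every network of maximum degree at most $\Delta$. For every $\eta$-Lipschitz map $G:\Re^r\to\Re^r$ there are a random configuration $X$ and random measurements such that:

(i) $X\in\mathcal B_\epsilon$, and $\|\mathbf x_i-\mathbf p_i-G(\mathbf p_i)\|\le\epsilon/6$ for all $i$.

(ii) Given $X$, the measurements satisfy (3), and all errors are at most $\sigma$ in absolute value.

(iii) The joint law of the measurements does not depend on $G$.

(iv) For any set $\mathcal A$ of nodes, the joint law of the measurements and $(\mathbf x_a)_{a\in\mathcal A}$ is the same for all $G$ that vanish within distance $\chi$ of $\{\mathbf p_a\}_{a\in\mathcal A}$.

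*Proof:* *Step 1: finitely many local patterns.* Give the nodes colours $c(i)\in\{1,\dots,\chi\}$ so that nodes at graph distance one or two have different colours. Round each $\mathbf p_i$ to a point $\mathbf p_i'$ of a fixed lattice, chosen so fine that $\|\mathbf p_i'-\mathbf p_i\|\le\epsilon/24$. Take offsets $\mathbf o_1,\dots,\mathbf o_\chi$ of length at most $\epsilon/24$, and set $\mathbf z_i:=\mathbf p_i'+\mathbf o_{c(i)}$.

A *predecessor* of $i$ is a neighbour of smaller colour. Let $\mathbf a^i$ be the list of the vectors $\mathbf z_j-\mathbf z_i$ over the predecessors $j$ of $i$. Each entry is a lattice vector of length at most 2 plus $\mathbf o_{c(j)}-\mathbf o_{c(i)}$, and the colours involved are distinct.

Thus only finitely many lists can occur, whatever the network. Each of them is a surjective affine function of the offsets. By Lemma 2.1 we can fix the offsets so that every possible list is regular.

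*Step 2: scales.* Put $\rho_\chi:=\epsilon/12$. For $c=\chi,\dots,1$, apply Lemma 3.1 with $\rho=\rho_c$ to every possible list. Let $\delta_c$ be the smallest resulting $\delta$, and put $\rho_{c-1}:=\delta_c/2$. Finally let $\eta:=\delta_1/2$. Both $\rho_c$ and $\delta_c$ increase with $c$.

*Step 3: construction.* We set

$$\mathbf x_i:=\mathbf z_i+G(\mathbf p_i)+\mathbf u_i,\qquad\|\mathbf u_i\|\le\rho_{c(i)},$$

and draw the $\mathbf u_i$ in order of increasing colour. When node $i$ is reached, put $\mathbf a_j':=\mathbf x_j-\mathbf z_i-G(\mathbf p_i)$ for each predecessor $j$. Then

$$\|\mathbf a_j'-\mathbf a^i_j\|\le\|G(\mathbf p_j)-G(\mathbf p_i)\|+\|\mathbf u_j\|\le\eta+\rho_{c(i)-1}\le\delta_{c(i)} .$$

Draw $\mathbf u_i$ from $\mu_{\mathbf a'}$. Since $\mathbf x_i-\mathbf x_j=\mathbf u_i-\mathbf a_j'$, we can then draw the measurements between $i$ and its predecessors from (6). Every pair in $E$ is treated exactly once.

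*Step 4: verification.* The displacement bound in (i) is immediate. It gives, for all pairs,

$$\|(\mathbf x_i-\mathbf x_j)-(\mathbf p_i-\mathbf p_j)\|\le\epsilon/3+\eta\|\mathbf p_i-\mathbf p_j\|. \qquad (7)$$

As $\eta\le\epsilon/24$ and adjacent points are distinct, $X\in\mathcal B_\epsilon$. The positions are drawn without reference to earlier measurements, which gives (ii).

Condition on everything drawn before node $i$. By Lemma 3.1, the measurements between $i$ and its predecessors have a law $\Pi_*^i$ that depends only on $\mathbf a^i$ and $c(i)$. The joint law of all measurements is therefore $\bigotimes_i\Pi_*^i$, which proves (iii).

For (iv), let $\mathcal A^*$ be the closure of $\mathcal A$ under taking predecessors. Its nominal positions are within distance $\chi$ of those of $\mathcal A$, so $G$ vanishes on them. We may treat the nodes of $\mathcal A^*$ first without changing the joint law, and this part of the construction does not involve $G$. Conditionally on it, the remaining measurements have law $\bigotimes_{i\notin\mathcal A^*}\Pi_*^i$. ■

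*Proof of Theorem 1.1(a):* Let $\bar{\mathbf p}$ be the centroid of $P$ and $S^2:=n^{-1}\sum_i\|\mathbf p_i-\bar{\mathbf p}\|^2$. The degree bound gives $n\le C_r(\Delta+1)L^r$. Since $P$ is 1-dense and $L\ge8$, at least $c_rL^r$ nodes are at distance at least $L/4$ from $\bar{\mathbf p}$. Hence $S\ge c_{r,\Delta}L$.

Apply Theorem 3.2 to $G=0$ and to $G(\mathbf p)=\eta\mathbf p$. The RMSD is a metric on congruence classes, so every $\widehat X$ satisfies

$$\mathtt{RMSD}(\widehat X,P)+\mathtt{RMSD}(\widehat X,(1+\eta)P)\ge\eta S .$$

By (iii), an estimator has the same law in the two experiments. By (i), its expected error is at least $\eta S/2-\epsilon/6$ in one of them. By (ii), each experiment is a mixture of instances admitted in the definition of $\mathcal R(P)$. ■

**Corollary 3.3:** In the setting of Theorem 3.2, suppose that the exact positions of a nonempty set $\mathcal A$ of anchors are also observed. Put $R_i:=\min_{a\in\mathcal A}\|\mathbf p_i-\mathbf p_a\|$. For every estimator and every node $i$,

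$$\sup\ \mathbb E\|\widehat{\mathbf x}_i-\mathbf x_i\|\ge\eta(R_i-\chi)-\epsilon .$$

*Proof:* Apply (i), (ii) and (iv) to the two maps $G(\mathbf p)=\pm\eta\max\{0,\min_a\|\mathbf p-\mathbf p_a\|-\chi\}\,\mathbf e_1$, and use the triangle inequality. ■

**Remarks:**

(R1) The lower bound remains valid if the estimator is told the rounding mechanism (6). By (7), it also remains valid if every unmeasured distance is known to within relative error $\epsilon$.

(R2) The bound uses the freedom in (3). It does not apply to plain distances with known variances $v_e$ and bounded fourth moments. In that case $\delta_e^2-v_e$ satisfies (3) with $\varphi(t)=t$, and Theorem 1.1(b) applies instead.

## IV. Enough Measurements: A Consistent Estimator

Now let $\nu\ge g$. By the definition of $g$,

$$\varphi^g=\sum_{j<g}c_j(t)\,\varphi^j \qquad (8)$$

for some real rational functions $c_j$. They are not all constant, since otherwise $\varphi$ would take only finitely many values. Let $\psi$ be a nonconstant one.

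### A. Recovering ratios of squared distances

The following lemma concerns coordinatewise symmetries of the Cayley–Menger variety. Linear symmetries of such varieties are studied in [12].

**Lemma 4.1:** There is an integer $N\ge1$, depending only on $\psi$, with the following property. For $s\ge r+2$ points, the field $\mathbb F:=\mathbb C(\psi(D_e)\mid e\subset\{1,\dots,s\})$ contains $D_e/D_f$ and $D_e^N$ for all pairs $e,f$.

*Proof:* The constants $c$ with $\psi(ct)\equiv\psi(t)$ form a finite group. Let $N$ be its order.

The field $\mathbb K$ generated by the $D_e$ is a finite extension of $\mathbb F$. An element of $\mathbb K$ lies in $\mathbb F$ if it is fixed by every $\mathbb F$-embedding $\iota$ of $\mathbb K$ into the algebraic closure of $\mathbb C(X)$. Write $D_e':=\iota(D_e)$, so that $\psi(D_e')=\psi(D_e)$. It suffices to prove that $D'_e=cD_e$ for a single constant $c$, because then $c^N=1$.

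Differentiating $\psi(D_e')=\psi(D_e)$ gives $dD_e'=\gamma_e\,dD_e$, where $\gamma_e$ is nonzero and algebraic over $\mathbb C(D_e)$.

Fix $r+2$ of the points. Let $\lambda$ be their affine dependence, normalized by $\lambda_1=1$. We use three standard facts about $r+2$ generic points.

- The vector $\lambda$ is determined by the conditions that $\sum_j\lambda_j=0$ and that $\sum_jD_{ij}\lambda_j$ does not depend on $i$. Its entries are nonzero and lie in $\mathbb K$.
- Up to scale, $\sum_j\lambda_j=0$ is the only linear relation with constant coefficients among the $\lambda_j$.
- Up to a nonzero factor, the differential of the Cayley–Menger equation is $\sum_{i<j}\lambda_i\lambda_j\,dD_{ij}=0$. This is the only linear relation among the $dD_{ij}$. In particular, every proper subset of the $D_{ij}$ is algebraically independent.

The $D'_{ij}$ also satisfy the Cayley–Menger equation, with dependence $\lambda':=\iota(\lambda)$. Comparing the two differentials gives

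$$\gamma_{ij}=c\,\rho_i\rho_j,\qquad\rho_i:=\lambda_i/\lambda_i',$$

for some nonzero field element $c$. For distinct $i,j,k,l$ it follows that $\gamma_{ij}=\gamma_{ik}\gamma_{jl}/\gamma_{kl}$. So $\gamma_{ij}$ is algebraic over both $\mathbb C(D_{ij})$ and $\mathbb C(D_{ik},D_{jl},D_{kl})$. These four squared distances are algebraically independent, and hence $\gamma_{ij}$ is constant.

The ratios $\rho_i/\rho_j=\gamma_{ik}/\gamma_{jk}$ are then constant, and $\rho_1=1$. Since $\sum_i\lambda_i/\rho_i=\sum_i\lambda_i'=0$, the second fact gives $\rho_i=1$ for all $i$. Therefore $\lambda'=\lambda$, the element $c$ is constant, and $D'_{ij}=cD_{ij}+\beta_{ij}$ with constants $\beta_{ij}=\beta_{ji}$, $\beta_{ii}=0$.

By the first fact, $\sum_j(\beta_{ij}-\beta_{kj})\lambda_j=0$. By the second, $\beta_{ij}-\beta_{kj}$ does not depend on $j$. Taking $j=i$ and $j=k$ gives $\beta_{ik}=0$. Any two pairs lie in a common set of $r+2$ points, so $c$ is the same for all pairs. ■

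### B. Unbiased estimation up to a common factor

The next proof is a quantitative form of the growth argument that produces common multiples in ring theory (compare [13]).

**Lemma 4.2:** Let $s\ge r+2$, and let $\mathcal T\subset\mathbb F$ be a finite set of real functions with $1\in\mathcal T$. There exist

- an integer $m>s$,
- a set $\Gamma$ of pairs from $\{1,\dots,m\}$, none of which lies inside $\{1,\dots,s\}$, and
- real polynomials $Z_T$, $T\in\mathcal T$, of degree at most $g$ in each of the variables $\varphi(D_e)$, $e\in\Gamma$,

such that $q:=Z_1$ is not identically zero on $\mathcal C_m$ and

$$Z_T=q\,T\qquad\forall\ T\in\mathcal T. \qquad (9)$$

*Proof:* Write $T=P_T/P_1$, where the $P_T$ are polynomials of degree at most $J$ in the $\psi(D_e)$, $e\subset\{1,\dots,s\}$. Let $I$ be the number of monomials of degree at most $J$ in these variables. Fix $\delta\in(0,1/(gI))$. We will take $m$ large.

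We work in the field of quotients of complex-valued real-analytic functions on $\mathcal C_m$, and write $\varphi_e:=\varphi(D_e)$. For a set $\Gamma$ of pairs, let $W_\Gamma$ be the complex span of the products $\prod_{e\in\Gamma}\varphi_e^{s_e}$ with $0\le s_e\le g$. Put

$$w(\Gamma):=g^{-|\Gamma|}\dim W_\Gamma .$$

*Step 1: slow growth.* Write the $c_j$ in (8) over a common denominator $Q$. Let $d_0\ge1$ bound the degrees of $Q$ and of the numerators. Multiply an element of $W_\Gamma$ by $\prod_{e\in\Gamma}Q(D_e)$ and use (8). The result is a combination of the $g^{|\Gamma|}$ products with all $s_e<g$. Its coefficients are polynomials of degree less than $2d_0m$ in each of the $rm$ coordinates. Hence

$$w(\Gamma)\le(2d_0m)^{rm}.$$

Start with $\Gamma=\emptyset$, where $w=1$. As long as adding some pair multiplies $w$ by more than $1+\delta$, add such a pair. The process stops with $|\Gamma|=O(m\log m)$. By Turán's theorem, some $m^2/(m+2|\Gamma|)$ of the points span no pair of $\Gamma$. For large $m$ this exceeds $s$, and we relabel $s$ such points as $1,\dots,s$.

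*Step 2: near invariance.* Write $W:=W_\Gamma$ and let $e\notin\Gamma$. By (8) and Corollary 2.2, the elements $1,\varphi_e,\dots,\varphi_e^{g-1}$ are independent over the field $\mathbb C(X)(\varphi_f\mid f\in\Gamma)$. So the sum $W+W\varphi_e+\dots+W\varphi_e^{g-1}$ is direct. For $B\in W$, the element $B\varphi_e^g$ lies in this sum exactly when $Bc_j(D_e)\in W$ for all $j$. Consequently,

$$\operatorname{codim}_W\{B\in W\mid B\psi(D_e)\in W\}\le\dim W_{\Gamma\cup\{e\}}-g\dim W\le\delta g\dim W. \qquad (10)$$

*Step 3: a common factor.* List the $I$ monomials as $\mu_1=1,\mu_2,\dots,\mu_I$, so that each one after the first is an earlier one times some $\psi(D_e)$. Put

$$Y_l:=\{B\in W\mid B\mu_1,\dots,B\mu_l\in W\}.$$

If $\mu_{l+1}=\mu_k\psi(D_e)$ with $k\le l$, then multiplication by $\mu_k$ embeds $Y_l$ in $W$. By (10), $Y_{l+1}$ has codimension at most $\delta g\dim W$ in $Y_l$. Since $I\delta g<1$, there is a nonzero $B\in Y_I$.

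Then $BP_T\in W$ and $BP_T=(BP_1)T$. Scale $B$ so that $\operatorname{Re}(BP_1)\not\equiv0$. As $W$ is spanned by real functions, $Z_T:=\operatorname{Re}(BP_T)$ has the required form. ■

Let $\widehat Z_T$ be obtained from $Z_T$ by replacing each power $\varphi(D_e)^j$ by $y_e^{(1)}\cdots y_e^{(j)}$. This is possible because $\nu\ge g$. By independence,

$$\mathbb E\widehat Z_T=qT. \qquad (11)$$

### C. Estimating long distances

From now on, $C$ denotes constants that depend only on $r$ and $\varphi$.

**Frames.** A *frame* is a list of $r+1$ affinely independent points, the first of which is its *base*. Take $s=2r+2$ and regard the $s$ points as two frames. Let $H$ be the matrix of barycentric coordinates of the second frame in the first. Let $G_1,G_2$ be the Gram matrices of the vectors issuing from the two bases.

Let $\mathcal T$ consist of all products of at most $2N$ entries of $H$ and $H^{-1}$, each taken alone or multiplied by a product of $N$ entries of $G_1$ or of $G_2$. By Cramer's rule, these are rational functions of the $D_e$, homogeneous of degree $0$ or $N$. So $\mathcal T\subset\mathbb F$ by Lemma 4.1. Fix $m$, $\Gamma$, $q$ and the $Z_T$ from Lemma 4.2.

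**A periodic pattern.** Put $\kappa:=1/(10\sqrt r)$. We call the points of $\kappa\mathbb Z^r$ *sites*, even or odd in the usual way, and nearest-neighbour pairs of sites *bonds*.

In the ball of radius $\kappa/4$ about $0$, choose two frames $A,A'$ and, for each of the $2r$ signed coordinate vectors $\mathbf v$, a list $A_{\mathbf v}$ of $m-s$ auxiliary points. Place a translate of $A$ at every even site and of $A'$ at every odd site. To the bond from an even site $\mathbf c$ to $\mathbf c+\kappa\mathbf v$ assign the $m$ points

$$(\mathbf c+A,\ \ \mathbf c+\kappa\mathbf v+A',\ \ \mathbf c+A_{\mathbf v}).$$

For almost every choice, all pattern points are distinct and $q\ne0$ on each of these $2r$ templates. Fix such a choice. For each template, rescale all the $Z_T$ by a common constant so that $q=0.995$ there.

Represent each pattern point in $\Omega$ by a node whose nominal position is within $h_0$ of it. For small $h_0$ these nodes are distinct, and all pairs among the nodes of one bond are measured. Their true distances differ from those of the template by at most $\epsilon_0+2h_0$. Up to congruence, a configuration depends continuously on its distances. Hence, for small $h_0,\epsilon_0$, every $X\in\mathcal B_\epsilon$ and every bond $b$, the true frames are nondegenerate, the values $\varphi(D_e)$ in use are bounded, and the value $q_b$ of $q$ satisfies

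$$0.99\le q_b\le1. \qquad (12)$$

Every pair in $\Gamma$ contains an auxiliary point. Different bonds therefore use disjoint measurements, and their statistics $\widehat Z_{b,T}$ are independent.

**Interpolation.** Let $\Omega_0:=[0,\kappa\lfloor L/\kappa\rfloor]^r$. For each site $\mathbf c\in\Omega_0$ fix a node $i$ with $\|\mathbf p_i-\mathbf c\|\le h_0$, and put $f(\mathbf c):=\mathbf x_i$. Extend $f$ piecewise affinely over the standard triangulation of the lattice.

On two adjacent simplices, all distances between vertices are preserved to within $\epsilon_0+2h_0$. So the two gradients are close to the same orthogonal matrix, and $\det\nabla f$ has constant sign. Reflecting $X$ if necessary, we obtain

$$\operatorname{dist}(\nabla f,SO(r))\le\epsilon_1\quad\text{a.e. in }\Omega_0. \qquad (13)$$

Here $\epsilon_1$ is a small constant depending only on $r$, to be fixed in Sect. IV-D. It is attained by decreasing $h_0$ and $\epsilon_0$. Each node is adjacent to the node representing the nearest site of $\Omega_0$, so

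$$\|\mathbf x_i-f(\mathbf z)\|\le C(1+\|\mathbf p_i-\mathbf z\|),\qquad \mathbf z\in\Omega_0. \qquad (14)$$

Let $\mathcal D:=\{\mathbf e_i\}\cup\{\mathbf e_i+\mathbf e_j\mid i<j\}$. For $\mathbf u\in\mathcal D$, an integer $k\ge2$ and $\ell:=\kappa k$, define

$$\Lambda_{k,\mathbf u}(\mathbf z):=\big\|\big(f(\mathbf z+\ell\mathbf u)-f(\mathbf z)\big)/\ell\big\|^{2N}.$$

**Proposition 4.3:** For each site $\mathbf c\in\Omega_0$ at distance at least $3\ell$ from $\partial\Omega_0$ there is a statistic $S_{k,\mathbf u}(\mathbf c)$ such that:

(i) $|\mathbb ES_{k,\mathbf u}(\mathbf c)-\Lambda_{k,\mathbf u}(\mathbf z)|\le Ck^{-1/2}$ for all $\mathbf z\in\mathbf c+[0,\kappa)^r$.

(ii) $\mathbb ES_{k,\mathbf u}(\mathbf c)^2\le V_k$, where $V_k<\infty$ depends only on $k,r,\varphi,\sigma$.

(iii) The statistics at $\mathbf c$ and $\mathbf c'$ are independent if $\|\mathbf c-\mathbf c'\|_\infty>2\ell$.

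*Proof:* Work in a coordinate plane through $\mathbf c$ that contains the direction $\mathbf u$. Use lattice coordinates in which $\mathbf c=(0,0)$ and $\mathbf u$ is $(1,0)$ or $(1,1)$. Put $w:=\lceil\sqrt k\rceil$.

Call a set $\omega$ of bonds of the square $[0,2k]^2$ *successful* if it contains a path that starts in $\{0\}\times[0,w]$ and ends in $k\mathbf u+[0,w]^2$. For each successful $\omega$, fix one such self-avoiding path. Let $F_\omega$ be the $2N$th power of the true distance between the bases of its first and last frames.

The coordinates of the last base in the first frame are obtained by multiplying the matrices $H^{\pm1}$ along the path. The squared distance is a quadratic form in these coordinates, whose matrix is the Gram matrix of the first frame. Thus $F_\omega$ is a fixed linear combination of products $\prod_{b\in\omega}T_b$ with $T_b\in\mathcal T$, where $T_b=1$ off the path.

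Let $\widehat F_\omega$ be the same combination of the products $\prod_{b\in\omega}\widehat Z_{b,T_b}$. Define

$$S_{k,\mathbf u}(\mathbf c):=\ell^{-2N}\sum_{\omega\text{ successful}}\widehat F_\omega\prod_{b\notin\omega}\big(1-\widehat Z_{b,1}\big),$$

where $b$ ranges over the bonds of the square. For given $k$, this is one of finitely many polynomials, each of degree at most one in every measurement. That gives (ii), and (iii) holds because the squares are disjoint.

By (11) and independence,

$$\mathbb ES_{k,\mathbf u}(\mathbf c)=\sum_{\omega\text{ successful}}\ \prod_{b\in\omega}q_b\prod_{b\notin\omega}(1-q_b)\ \cdot\ \ell^{-2N}F_\omega. \qquad (15)$$

By (12), the weights in (15) are the probabilities of an independent bond percolation in which each bond is open with probability at least $0.99$.

Success is guaranteed if both rectangles $[0,k+w]\times[0,w]$ and $[k,k+w]\times[0,k+w]$ are crossed the long way, since two such crossings meet. By planar duality, a missing crossing produces a closed dual path of length at least $w$, starting at one of at most $Ck$ places. So failure has probability at most

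$$Ck\sum_{l\ge w}(0.03)^l\le Ck^{-1/2}.$$

For successful $\omega$, (14) gives $|\ell^{-2N}F_\omega-\Lambda_{k,\mathbf u}(\mathbf z)|\le Ck^{-1/2}$. Since $\Lambda_{k,\mathbf u}\le C$, (i) follows. ■

### D. The Estimator and Its Consistency

The variance $V_k$ may be huge, so $S_{k,\mathbf u}$ must be averaged over a region much larger than $\ell$. This averaging blurs any bending of $f$ at the scales in between. We therefore use many disjoint ranges of scales and show that $f$ bends little in at least one of them.

Let $\zeta_M$ be the uniform probability density on $[-M,M]^r$, and put $f_M:=\zeta_M*f$. Extend $S_{k,\mathbf u}$ to be constant on each cube $\mathbf c+[0,\kappa)^r$. By Prop. 4.3(ii) and (iii), for $M\ge k$ the variance of $\zeta_M*S_{k,\mathbf u}$ is at most $CV_k(k/M)^r$ wherever it is defined.

Start from $k_1=2$. Choose $M_j\ge k_j$ so large that $V_{k_j}(k_j/M_j)^r\le1/k_j$. Then choose $k_{j+1}$ so that $\ell_{j+1}\ge2M_j$, where $\ell_j:=\kappa k_j$. These sequences depend only on $r,\varphi,\sigma$.

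Fix $K\ge1$ and assume $L\ge30M_K$. Let $\Omega_1$ be the cube of points of $\Omega_0$ at distance at least $5M_K$ from $\partial\Omega_0$. For $Y\in\mathcal B_\epsilon$, let $\Lambda^Y$ be the function $\Lambda$ computed from $Y$, and put

$$\Psi(Y):=\sum_{j=1}^K\sum_{\mathbf u\in\mathcal D}\big\|\zeta_{M_j}*\big(S_{k_j,\mathbf u}-\Lambda^Y_{k_j,\mathbf u}\big)\big\|^2_{L^2(\Omega_1)} .$$

The estimator $\widehat X$ is the first element of a fixed countable dense subset of $\mathcal B_\epsilon$ with $\Psi(\widehat X)\le\inf\Psi+1$. By Prop. 4.3(i) and the choice of $M_j$,

$$\mathbb E\Psi(X)\le CL^r\sum_j1/k_j\le CL^r. \qquad (16)$$

The next lemma is a standard square-function estimate, in the spirit of [14].

**Lemma 4.4:** For every configuration in $\mathcal B_\epsilon$ and every $\mathbf u\in\mathcal D$,

$$\sum_{j=1}^K\Big\|\,\zeta_{M_j}*\Lambda_{k_j,\mathbf u}-\|\partial_{\mathbf u}f_{M_j}\|^{2N}\Big\|^2_{L^2(\Omega_1)}\le CL^r .$$

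*Proof:* Subtract a constant from $f$, and extend it to a $C$-Lipschitz map on $\Re^r$ supported in a cube of side $CL$. Then $\|\nabla f\|_{L^2}^2\le CL^r$.

Write $\ell=\ell_j$ and $M=M_j$, and let $\mathbf y\in[-M,M]^r$. The function

$$\mathbf z\mapsto\frac{f(\mathbf z-\mathbf y+\ell\mathbf u)-f(\mathbf z-\mathbf y)}{\ell}-\partial_{\mathbf u}f_M(\mathbf z) \qquad (17)$$

is obtained from $f$ by the Fourier multiplier

$$e^{-i\mathbf y\cdot\xi}\,\frac{e^{i\ell\mathbf u\cdot\xi}-1}{\ell}-i(\mathbf u\cdot\xi)\prod_{l=1}^r\frac{\sin M\xi_l}{M\xi_l}.$$

Each of the two terms is at most $C\min\{\|\xi\|,1/\ell\}$ in modulus, and each equals $i\mathbf u\cdot\xi+O(M\|\xi\|^2)$. So the multiplier is bounded by $C\|\xi\|\,a_j(\xi)$, where

$$a_j(\xi):=\min\big\{M_j\|\xi\|,\ 1,\ 1/(\ell_j\|\xi\|)\big\}.$$

At most one of the intervals $[\ell_j,M_j]$ contains $1/\|\xi\|$, and the other terms of $\sum_ja_j(\xi)^2$ are bounded by two geometric series. Hence $\sum_ja_j(\xi)^2\le C$.

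By Plancherel's theorem, the squared $L^2$ norms of (17), averaged over $\mathbf y$ and summed over $j$, total at most $CL^r$. The map $\mathbf v\mapsto\|\mathbf v\|^{2N}$ is Lipschitz on bounded sets, so Jensen's inequality completes the proof. ■

We need two more tools. The first is the geometric rigidity theorem of Friesecke, James and Müller [15]. For a bounded Lipschitz domain $U\subset\Re^r$ and $F\in W^{1,2}(U;\Re^r)$, there is $Q\in SO(r)$ with

$$\|\nabla F-Q\|_{L^2(U)}\le C_U\,\|\operatorname{dist}(\nabla F,SO(r))\|_{L^2(U)}. \qquad (18)$$

The constant $C_U$ is invariant under dilations and can be chosen uniformly over uniformly bi-Lipschitz equivalent domains [16].

The second tool is elementary. If $F$ is $C$-Lipschitz and has mean zero on a cube of side $a$, then

$$\|\nabla F\|_{L^2}^2\le\theta^2a^r\quad\Longrightarrow\quad\sup\|F\|\le C'a\,\theta^{2/(r+2)}. \qquad (19)$$

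Indeed, the Lipschitz bound gives $(\sup\|F\|)^{r+2}\le C''\|F\|_{L^2}^2$, and Poincaré's inequality bounds the right-hand side.

*Proof of Theorem 1.1(b):* Let $f$ and $\widehat f$ be the interpolants of $X$ and $\widehat X$, each reflected if necessary so that (13) holds.

Since $\Psi(\widehat X)\le\Psi(X)+1$, the triangle inequality and Lemma 4.4, applied to both configurations, give

$$\sum_{j=1}^K\sum_{\mathbf u\in\mathcal D}\Big\|\,\|\partial_{\mathbf u}\widehat f_{M_j}\|^{2N}-\|\partial_{\mathbf u}f_{M_j}\|^{2N}\Big\|^2_{L^2(\Omega_1)}\le C\big(L^r+\Psi(X)\big).$$

Choose the $j$ with the smallest inner sum. Write this sum as $\theta^2L^r$, and put $M:=M_j$. By (16), $\mathbb E\theta^2\le C/K$.

Apply (18) to $f$ on cubes of side $2M$ and average the gradient. With (13), this shows that the $C^1$ map $f_M$ satisfies $\operatorname{dist}(\nabla f_M,SO(r))\le C_r\epsilon_1$ on a neighbourhood of $\Omega_1$. The same holds for $\widehat f_M$. For small $\epsilon_1$, the lengths $\|\partial_{\mathbf u}f_M\|$ and $\|\partial_{\mathbf u}\widehat f_M\|$ lie in $[1/2,2]$. Polarization over $\mathcal D$ then gives

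$$\big\|\nabla\widehat f_M^{\,T}\nabla\widehat f_M-\nabla f_M^T\nabla f_M\big\|^2_{L^2(\Omega_1)}\le C\theta^2L^r. \qquad (20)$$

Next we show that $f_M$ is uniformly bi-Lipschitz on $\Omega_1$. Two points $\mathbf z,\mathbf z'\in\Omega_1$ lie in a subcube of $\Omega_1$ of side $a=\|\mathbf z-\mathbf z'\|_\infty$. By (18) and (19), $f_M$ is within $C_r\,a\,\epsilon_1^{2/(r+2)}$ of a rigid motion on this subcube. Fix $\epsilon_1$ so small that this is at most $a/4$. Then

$$\|f_M(\mathbf z)-f_M(\mathbf z')\|\ge\|\mathbf z-\mathbf z'\|/2 .$$

Consider $F:=\widehat f_M\circ f_M^{-1}$ on $f_M(\Omega_1)$. Its Jacobian is positive, so $\operatorname{dist}(\nabla F,SO(r))\le\|\nabla F^T\nabla F-I\|$. By (20), (18) and a change of variables, there is $Q\in SO(r)$ with

$$\|\nabla\widehat f_M-Q\nabla f_M\|^2_{L^2(\Omega_1)}\le C\theta^2L^r .$$

By (19), $\|\widehat f_M-Qf_M-\mathbf b\|\le CL\theta^{2/(r+2)}$ on $\Omega_1$ for some $\mathbf b$.

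Every $\mathbf p_i$ is within $CM_K$ of $\Omega_1$, and averaging changes $f$ and $\widehat f$ by at most $CM_K$. Hence (14) yields

$$\max_i\|\widehat{\mathbf x}_i-Q\mathbf x_i-\mathbf b\|\le CL\theta^{2/(r+2)}+CM_K .$$

Taking expectations and using Jensen's inequality, we obtain

$$\mathcal R(P)/L\le CK^{-1/(r+2)}+CM_K/L$$

for every $h_0$-dense network with $L\ge30M_K$. Let $L\to\infty$ and then $K\to\infty$. ■

**Remarks:**

(R1) The proof controls the largest error over all nodes, not only the RMSD.

(R2) The nominal layout need not be supplied. Suppose that the true configuration is $h_0$-dense in $\Omega$, that $E$ is its unit-range graph, and that its measured distances lie in boxes of width $\epsilon_0$ fixed before the measurements are taken. Then any configuration with these three properties can serve as $P$.

## V. Conclusion

For range-limited networks of bounded degree, dense enough and with narrow enough boxes, one integer decides whether independent zero-mean errors of unknown law can be made to cancel at large scales. That integer is the algebraic degree of the measurement scale as a function of the squared distance. Plain distances have degree two. Measuring each pair a second time therefore achieves what no bounded increase in the number of neighbours can.

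The results are qualitative, and we report no numerical experiments. The constant in Theorem 1.1(a) is not explicit and may be very small when the degree is large. The rate obtained in Theorem 1.1(b) is extremely slow, and we make no claim about the running time of the estimator. We have not determined the dependence of the constant on the degree, the optimal rate when $\nu\ge g$, or the threshold for narrower noise classes such as symmetric laws.
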